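# The Minimax Error of Optimal Sensor Arrangement for Complex Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trigonometric polynomial whose $D$ frequencies fill a rectangle can be estimated from $N\ge D$ well-placed sensors with the mean-squared error (MSE) of a tight frame. We determine how much worse the best arrangement can be for other bands of a complex-valued field. Among bands with $D\le\gamma N$, where $\gamma<1$, the supremum of the ratio of optimal MSE to tight-frame MSE is exactly $1/(1-\gamma)$. It is approached by polynomials of total degree $R$ in $d$ variables as $d$ and $R/d$ tend to infinity. In that limit, the frame operator of every asymptotically optimal arrangement has a Marchenko–Pastur spectrum. Corresponding results hold for linear Bayesian estimation with a white prior. In every fixed dimension $d\ge7$, total-degree polynomials cannot be sampled at the critical rate with bounded MSE.**

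***Index Terms*—Bandlimited signals, critical density, Marchenko–Pastur law, multidimensional sampling, optimal design, sensor networks, tight frames.**

## I. Introduction

The designer of a sensor network chooses where the sensors go, but not which frequencies the field contains. We ask how much accuracy a good placement can guarantee when the band is arbitrary and the number of sensors is comparable to the number of unknowns.

Deshpande, Sarma, and Goyal [1] observed that $N$ sensors with noise variance $\sigma^2$ estimate $D$ coefficients with MSE at least $\sigma^2D/N$, with equality exactly for tight frames. They constructed many tight arrangements for rectangular bands. Such a band admits one for every $N\ge D$: if its sides have $n_1,\dots,n_d$ points, take the standard rank-1 lattice of multiples of $(1,n_1,n_1n_2,\dots)/N$. Other bands need on the order of $D^2$ sensors for tightness [2], [3]. With fewer sensors, the tight-frame criterion gives neither the optimal MSE nor a description of the optimal arrangements.

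We prove two lower bounds for complex-valued fields. Both apply to all arrangements, with no assumption of separation, lattice structure, or bounded condition number.

- Theorem 3 finds the optimal MSE for total-degree bands when $d$ and $R/d$ are large, together with the spectrum of the optimal arrangements. No band is worse, so this determines the minimax MSE over all bands (Corollary 4).
- Theorem 5 treats a fixed dimension. For $d\ge7$ and $N=D$, the MSE of every arrangement for the total-degree band grows at least as a power of the degree.

The closest earlier results come from optimal design. Volume sampling achieves an MSE within a factor $N/(N-D+1)$ of the tight-frame value, and this factor is sharp for general families of measurement vectors [4], [5]. That leaves open whether trigonometric measurements, with sensors free to move on a torus, always allow something better. The Marchenko–Pastur and MANOVA laws have also been proposed as benchmarks for *random* subsets of frames [6], [7]. Here the band is deterministic and is known before the sensors are placed.

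Sampling near the critical rate has mainly been studied through frame bounds. Exponential frames exist at densities arbitrarily near the critical one [8], but some sets have no exponential Riesz basis [9], including triangles and disks [10], [11]. The density needed for a prescribed condition number is studied in [12], [13]. Nonexistence of a Riesz basis does not decide whether the MSE stays bounded, because the MSE averages over all eigenvalues.

Section II fixes the model, and Section III collects the determinant inequalities we need. The lower bounds are proved in Section IV.

## II. Problem Formulation

A *band* is a set $\Lambda\subset\mathbb Z^d$ of $D$ frequencies. The unknown field is
$$f(x)=D^{-1/2}\sum_{\xi\in\Lambda}a_\xi\, e^{2\pi\mathrm i\,\xi\cdot x},\qquad \mathbf a\in\mathbb C^D .$$
An *arrangement* $X$ is a list of $N$ points $x_1,\dots,x_N$ of the $d$-dimensional torus, with repetitions allowed. We observe $\mathbf V\mathbf a=(f(x_l))_{l\le N}$ in zero-mean white noise of variance $\sigma^2$.

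To every frequency $\xi\in\mathbb Z^d$, in the band or not, attach the unit vector
$$u_\xi=N^{-1/2}\big(e^{2\pi\mathrm i\,\xi\cdot x_l}\big)_{l\le N}\in\mathbb C^N .$$
The Gram matrix of $(u_\xi)_{\xi\in\Lambda}$ is the normalized frame operator $G=(D/N)\mathbf V^*\mathbf V$. For $\eta\ge0$ define the *noise gain*
$$S_\eta(X)=\frac1D\operatorname{tr}(G+\eta I)^{-1},$$
with $S_0=\infty$ if $G$ is singular. Then
$$\mathrm{MSE}(X)=\frac{\sigma^2D}{N}\,S_\eta(X).$$
Here $\eta=0$ corresponds to the unbiased estimator of [1]. The value $\eta=\sigma^2D/(N\tau^2)$ corresponds to the linear minimum-MSE estimator for a white prior of variance $\tau^2$. We always have $S_\eta\ge1/(1+\eta)$, with equality only for a tight frame.

Call $(\gamma,\eta)$ *admissible* if $\gamma,\eta>0$, or if $\eta=0$ and $0<\gamma<1$. For such a pair let $s_\gamma(\eta)$ be the positive root of
$$\gamma\eta s^2+(1-\gamma+\eta)s=1. \tag{1}$$
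It increases with $\gamma$, and $s_\gamma(0)=1/(1-\gamma)$. It equals $\int(\lambda+\eta)^{-1}d\,\mathrm{MP}_\gamma(\lambda)$, where $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law with mean $1$ and variance $\gamma$ [14].

## III. Determinant Review

We begin with the upper bound. It is a form of the volume sampling bound [4], [5], and its proof uses the Laguerre polynomial that appears in [15].

*Proposition 1:* For every band and every $N$ with $(D/N,\eta)$ admissible, some arrangement satisfies $S_\eta(X)\le s_{D/N}(\eta)$.

*Proof:* Let $\gamma=D/N$ and first take $\eta>0$. Choose the sensors independently and uniformly. The Cauchy–Binet formula and the orthonormality of the exponentials give
$$p(\eta):=\mathrm E\det(G+\eta I)=\sum_{l=0}^D\binom Dl\frac{N(N-1)\cdots(N-l+1)}{N^l}\,\eta^{D-l}.$$
Since $p'(\eta)=D\,\mathrm E[S_\eta\det(G+\eta I)]$, some arrangement has $S_\eta\le s:=p'/(Dp)$.

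Comparing coefficients shows that $\eta p''+(N-D+1+N\eta)p'=NDp$. The coefficients of $p$ are nonnegative, so the Cauchy–Schwarz inequality gives $\eta p''+p'\ge\eta(p')^2/p$. Hence $\gamma\eta s^2+(1-\gamma+\eta)s\le1$, which means $s\le s_\gamma(\eta)$.

If $\gamma<1$, the compact sets $\{X:S_\eta(X)\le s_\gamma(0)\}$ are therefore nonempty, and they shrink as $\eta\downarrow0$. A common point settles the case $\eta=0$. ■

Now fix an arrangement and $\eta>0$, and put $\omega=\log(1+1/\eta)$. For a finite set $E$ of frequencies, let $G_E$ be its Gram matrix, and set
$$K_E=\sum_{\xi\in E}u_\xi u_\xi^*,\qquad Z_E=\eta(G_E+\eta I)^{-1}.$$
The matrices $G_E$ and $K_E$ have the same nonzero eigenvalues. Define
$$h(E)=\log\det(I+G_E/\eta)=\log\det(I+K_E/\eta).$$
For $E\subset B$, write $\ell_B(E)=h(B)-h(B\setminus E)$. We rely on three standard facts.

1) Translating $E$ does not change $G_E$, and so does not change $h(E)$.

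2) Adding a new frequency $\xi$ to $E$ increases $h$ by $\log(1+u_\xi^*(K_E+\eta I)^{-1}u_\xi)$. This increment lies in $[0,\omega]$ and can only decrease as $E$ grows.

3) By Jacobi's identity, $\ell_B(E)=-\log\det Z_B[E]$, where $Z_B[E]$ is the principal submatrix indexed by $E$.

Removing the points of $E$ one at a time gives
$$\ell_B(E)\ge\sum_{\xi\in E}\ell_B(\{\xi\}). \tag{2}$$
In the other direction, let $E_1,\dots,E_p\subset T\subset B$, let $\chi$ be the average of their indicator functions, and let $\theta\ge0$. Then
$$\frac1p\sum_j\ell_B(E_j)\le\theta\,\ell_B(T)+\omega\sum_{\xi\in T}|\chi(\xi)-\theta|. \tag{3}$$
To see this, add the points of $T$ to $B\setminus T$ in a fixed order, with increments $b(\xi)\in[0,\omega]$. These sum to $\ell_B(T)$, and fact 2 gives $\ell_B(E_j)\le\sum_{\xi\in E_j}b(\xi)$. Averaging proves (3). This is the usual argument for the entropy inequalities of Han and Shearer [16].

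The next lemma adapts the Welch bound [17] to $h$. It shows that many blocks of frequencies cannot be nearly independent when few dimensions are available to them.

*Lemma 2:* Let $F_1,\dots,F_n$ be disjoint sets of frequencies, each of size $b\ge1$, with $n\ge2$. Let $E$ be a finite set for which one of the following holds.

- (a) Every $F_i$ is disjoint from $E$. Put $E_i=E\cup F_i$, $E_{ij}=E_i\cup E_j$, $Y=\eta(K_E+\eta I)^{-1}$, and $Y_i=\eta(K_{E_i}+\eta I)^{-1}$.
- (b) Every $F_i$ is contained in $E$. Put $E_i=E\setminus F_i$, $E_{ij}=E_i\cap E_j$, and $Y=Z_E$, and let $Y_i$ be $Z_{E_i}$ padded with zeros.

Let $P_i=I-Y^{-1/2}Y_iY^{-1/2}$, and let $\bar P$ be the average of the $P_i$. For $i\ne j$, the numbers
$$\mathcal I_{ij}=h(E_i)+h(E_j)-h(E)-h(E_{ij})$$
are nonnegative, and their average satisfies
$$\bar{\mathcal I}\ge-b\log(1-w/b)\ge w,\qquad w=\frac{n\operatorname{tr}\bar P^2-b}{n-1}. \tag{4}$$

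*Proof:* We first check that $0\preceq P_i\preceq I$, that $\operatorname{rank}P_i\le b$, and that
$$\mathcal I_{ij}=-\log\det(I-P_iP_j). \tag{5}$$
In case (a), $P_i=I-(I+M_i)^{-1}$ with $M_i=\eta^{-1}Y^{1/2}K_{F_i}Y^{1/2}$. Equation (5) follows by taking determinants in
$$(I+M_i)^{-1}(I+M_i+M_j)(I+M_j)^{-1}=I-P_iP_j .$$
In case (b), the Schur complement formula shows that $P_i$ is the orthogonal projection onto the span of the columns of $Y^{1/2}$ indexed by $F_i$. Orthonormalizing each of two such groups of columns gives
$$\det Y[F_i\cup F_j]=\det Y[F_i]\,\det Y[F_j]\,\det(I-P_iP_j),$$
and fact 3 gives (5).

Thus $P_iP_j$ has at most $b$ nonzero eigenvalues, all in $(0,1)$. Since $\operatorname{tr}P_i^2\le b$, the average of $\operatorname{tr}P_iP_j$ over $i\ne j$ is at least $w$. Jensen's inequality now yields (4). ■

## IV. Total-Degree Bands and Optimal MSE

The *total-degree band* of degree $R$ is $\{\xi\in\mathbb Z_{\ge0}^d:\xi_1+\dots+\xi_d\le R\}$. To treat its facets symmetrically, put $n=d+1$ and append a slack coordinate, which $u_\xi$ ignores. The band of degree $r$ becomes
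$$\Delta_r=\{\xi\in\mathbb Z_{\ge0}^n:\xi_1+\dots+\xi_n=r\}.$$
Write $H_r=h(\Delta_r)$ and $D_r=|\Delta_r|=\binom{r+d}{d}$. Then $D=D_R$ and
$$D_{r+1}/D_r=1+d/(r+1). \tag{6}$$

Moving any facet of a simplex produces a translate of the same larger or smaller simplex. By fact 1, no arrangement can distinguish these moves. To use this, take integers $k\ge1$ and $r\ge2k$, let $e_i$ be the coordinate vectors, and define
$$\begin{aligned}B&=\Delta_r,&T_i&=\{\xi\in B:\xi_i<k\},\\ A&=\Delta_{r-2k},&F_i&=(\Delta_{r-k}-ke_i)\setminus A.\end{aligned} \tag{7}$$
Deleting one slab $T_i$ from $B$ leaves a translate of $\Delta_{r-k}$. Deleting two leaves a translate of $\Delta_{r-2k}$.

The sets $F_i$ have equal size. They are disjoint, because a point of $F_i$ is negative in coordinate $i$ and in no other. Also, $A\cup F_i\cup F_j$ is the translate of $B\setminus(T_i\cap T_j)$ by $-ke_i-ke_j$. In Lemma 2(a) with $E=A$, we therefore have
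$$\mathcal I_{ij}=2H_{r-k}-H_{r-2k}-H_r+\ell_B(T_i\cap T_j). \tag{8}$$

### A. High Dimensions and the Minimax MSE

*Theorem 3:* Let $(\gamma,\eta_0)$ be admissible. Consider a sequence of total-degree bands and sensor counts with
$$d\to\infty,\qquad R/d\to\infty,\qquad D/N\to\gamma .$$
Then
$$\min_X S_{\eta_0}(X)\to s_\gamma(\eta_0).$$
If a sequence of arrangements satisfies $S_{\eta_0}(X)\to s_\gamma(\eta_0)$, then the empirical eigenvalue distribution of $G$ converges weakly to $\mathrm{MP}_\gamma$. For $\eta_0>0$ the converse also holds.

*Proof:* Proposition 1 gives the upper bound on the minimum. The converse holds because $(\lambda+\eta_0)^{-1}$ is then bounded and continuous. For the other claims, fix any sequence of arrangements. It suffices to prove them along a subsequence of any given subsequence.

*Step 1: A limiting log-determinant.* By (6), $D_{R+t}/D=e^{td/R}+o(1)$ for integers $t=O(R/d)$. Hence for every $x>0$ there are degrees $r=R+O(R/d)$ with $D_r/N\to x$.

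The eigenvalues of $K_{\Delta_r}$ have mean $D_r/N$. If $r<r'$, then $\Delta_{r'}$ contains a translate of $\Delta_r$. So the ordered eigenvalues increase from $r$ to $r'$, by a total of $D_{r'}-D_r$.

A diagonal argument now gives a subsequence and probability measures $\mu_x$, weakly continuous in $x\ge0$, with the following property. Whenever $D_r/N\to x$, the eigenvalue distribution of $K_{\Delta_r}$ converges to $\mu_x$. The measure $\mu_0$ is the point mass at zero. For $\eta>0$ put
$$L(x,\eta)=\int\log(\lambda+\eta)\,d\mu_x(\lambda).$$
This function and its partial derivatives $L_\eta$, $L_{\eta\eta}$ are continuous. The means are bounded, so $H_r/N\to L(x,\eta)-\log\eta$. By fact 2,
$$\log\eta\le L(x,\eta)\le\log\eta+x\log(1+1/\eta). \tag{9}$$
We sometimes omit the argument $\eta$.

The eigenvalue distribution of $G$ converges to the measure $\nu$ defined by $\gamma\nu=\mu_\gamma+(\gamma-1)\mu_0$. Put $s(\eta)=\int(\lambda+\eta)^{-1}d\nu$, so that $S_\eta(X)\to s(\eta)$ for $\eta>0$. With $m=L_\eta(\gamma,\eta)$, we have
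$$\eta m=1-\gamma+\gamma\eta s. \tag{10}$$

*Step 2: The slabs cover the band evenly.* Fix $q>1$, and put $\theta=1-1/q$ and $k=\lfloor(R/d)\log q\rfloor$. Use the sets (7) with $r=R+O(R/d)$.

A uniform point of $B$ avoids one given slab with probability $q^{-1}+o(1)$, and two given slabs with probability $q^{-2}+o(1)$. So the average $\chi$ of the $n$ slab indicators has mean $\theta+o(1)$ and, since $n\to\infty$, variance $o(1)$. Consequently
$$\sum_{\xi\in B}|\chi(\xi)-\theta|=o(N). \tag{11}$$
Every slab has $\ell_B(T_i)=H_r-H_{r-k}$. Average (2) over the slabs, and then use (11), fact 3, and Jensen's inequality:
$$H_r-H_{r-k}\ge\theta\sum_{\xi\in B}\ell_B(\{\xi\})-o(N)\ge-\theta D_r\log\frac{\operatorname{tr}Z_B}{D_r}-o(N).$$
Here $\operatorname{tr}Z_B=D_r-N+\eta\operatorname{tr}(K_B+\eta I)^{-1}$. Take $D_r/N\to q\gamma$, and afterwards let $q\downarrow1$. By (10),
$$\liminf_{q\downarrow1}\frac{L(q\gamma)-L(\gamma)}{q\gamma-\gamma}\ge-\log(\eta s). \tag{12}$$

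*Step 3: $L$ is jointly concave.* Keep $q$ and $k$ as above, and choose $r$ with $D_{r-2k}/N\to x>0$. For each $i$, apply (3) to the subsets $T_i\cap T_j$ of $T_i$, where $j\ne i$. By (11), the average of $\ell_B(T_i\cap T_j)$ is at most $\theta(H_r-H_{r-k})+o(N)$. Thus (8) gives
$$\bar{\mathcal I}\le(H_{r-k}-H_{r-2k})-q^{-1}(H_r-H_{r-k})+o(N).$$
Let $W=(K_A+\eta I)^{-1}$. Since $|F_i|/(n-1)=o(N)$, Lemma 2(a) gives, for every real $t$,
$$\bar{\mathcal I}\ge\operatorname{tr}\bar P^2-o(N)\ge2t\operatorname{tr}(\bar PW)-t^2\operatorname{tr}W^2-o(N).$$
By the definition of $P_i$,
$$\frac{\operatorname{tr}(P_iW)}N=\frac{\operatorname{tr}W-\operatorname{tr}(K_{\Delta_{r-k}}+\eta I)^{-1}}N\to L_\eta(x)-L_\eta(qx).$$
Also $N^{-1}\operatorname{tr}W^2\to-L_{\eta\eta}(x)$. Combine the two bounds on $\bar{\mathcal I}$ and pass to the limit. With $t=-c(q-1)x$, where $c$ is any real number, we obtain
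$$\frac{q^{-1}[L(q^2x)-L(qx)]-[L(qx)-L(x)]}{(q-1)^2x^2}+2c\,\frac{L_\eta(qx)-L_\eta(x)}{(q-1)x}+c^2L_{\eta\eta}(x)\le0 .$$
As $q\downarrow1$, the two quotients converge as distributions to $L_{xx}$ and $L_{x\eta}$, as one sees by moving the differences onto a test function. Hence
$$L_{xx}+2cL_{x\eta}+c^2L_{\eta\eta}\le0$$
as a distribution, for every $c$. Every mollification of $L$ thus has a negative semidefinite Hessian. By continuity, $L$ is concave on $[0,\infty)\times(0,\infty)$.

*Step 4: The lower bound.* Fix $\eta>0$, with $m$ and $s$ as in (10), and define
$$\Psi(x)=\sup_{y>0}\,[L(x,y)-my].$$
This function is finite by (9) and concave by Step 3, and $\Psi(0)=-\log m-1$. It dominates $L(x,\eta)-m\eta$, with equality at $x=\gamma$. By (12), its right derivative at $\gamma$ is at least $-\log(\eta s)$.

For $0<x<1$, the function $\log y+x\log(1+1/y)-my$ is increasing on $0<y\le(1-x)/m$. Restricting its supremum to $y\ge(1-x)/m$ and using (9) gives
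$$\Psi(x)\le\Psi(0)+x\log\Big(1+\frac m{1-x}\Big).$$
So the right derivative of $\Psi$ at $0$ is at most $\log(1+m)$. The slope of the chord over $[0,\gamma]$ lies between these two derivatives:
$$-\log(\eta s)\le\frac{L(\gamma,\eta)-\eta m+\log m+1}{\gamma}\le\log(1+m). \tag{13}$$
In particular $\eta s(1+m)\ge1$. By (10), this says that $\gamma\eta s^2+(1-\gamma+\eta)s\ge1$. Hence
$$s(\eta)\ge s_\gamma(\eta)\quad\text{for all }\eta>0. \tag{14}$$
This is the required lower bound if $\eta_0>0$. If $\eta_0=0$, use $S_0\ge S_\eta$ and let $\eta\downarrow0$.

*Step 5: The case of equality.* Define
$$\Phi(\eta,s)=z-1-\log z-\gamma\log s,\qquad z=1-\gamma+\gamma\eta s .$$
By (10), the left inequality in (13) reads
$$\gamma\int\log(\lambda+\eta)\,d\nu\ge\Phi(\eta,s(\eta)).$$
Along $s=s_\gamma(\eta)$, equation (1) gives $s(\eta+z)=1$ and $1-1/z=-\gamma s$. It follows that $\Phi(\eta,s_\gamma(\eta))$ has derivative $\gamma s_\gamma(\eta)$. Both this function and $\gamma\int\log(\lambda+\eta)\,d\nu$ equal $\gamma\log\eta+o(1)$ as $\eta\to\infty$. Therefore
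$$\gamma\int_\eta^\infty[s(y)-s_\gamma(y)]\,dy\le\Phi(\eta,s_\gamma(\eta))-\Phi(\eta,s(\eta)). \tag{15}$$

Suppose that $S_{\eta_0}(X)\to s_\gamma(\eta_0)$. For $\eta>\eta_0$ we then have $s_\gamma(\eta)\le s(\eta)\le s_\gamma(\eta_0)$. So the right side of (15) tends to zero as $\eta\downarrow\eta_0$. The integrand is nonnegative by (14), and hence $s=s_\gamma$ on $(\eta_0,\infty)$. Uniqueness of the Stieltjes transform gives $\nu=\mathrm{MP}_\gamma$. ■

For these bands, the Marchenko–Pastur law thus takes the place that tightness has in [1]. In particular, a sequence of arrangements that is asymptotically optimal for one admissible $\eta_0$ is asymptotically optimal for every $\eta>0$.

*Corollary 4:* Fix any dimension $d\ge1$ and an admissible pair $(\gamma,\eta)$. Then
$$\sup_{\Lambda\subset\mathbb Z^d,\ N:\ |\Lambda|\le\gamma N}\ \ \min_{|X|=N}S_\eta(X)=s_\gamma(\eta).$$
For unbiased estimation, this value is $1/(1-\gamma)$.

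*Proof:* Proposition 1 gives the upper bound. For the lower bound it suffices to use bands on one coordinate axis.

Take a total-degree band of degree $R=p^2$ in $p$ variables, and let $v=(1,R+1,\dots,(R+1)^{p-1})$. The map $\xi\mapsto\xi\cdot v$ sends it injectively into $\mathbb Z$. Sensors at points $t_l$ of the circle have the same Gram matrix for the image as sensors at $t_lv$ have for the original band. Apply Theorem 3 with $N=\lceil D/\gamma\rceil$ and $p\to\infty$. ■

### B. Critical Sampling in a Fixed Dimension

With $d$ fixed, the facets are too few to cover the band evenly. However, when $N$ is close to $D$, even thin slabs compete for the few unused dimensions. This forces a loss at every dyadic slab thickness. Define
$$\kappa_d=\max_{J=1,2,\dots}\ \log_2\left[\Big(4-\frac2J\Big)\Big(\frac d{d+1}\Big)^{2J-1}\right].$$
These numbers increase with $d$. We have $\kappa_2=\log_2(4/3)$. The choice $J=2$ gives $\kappa_7\ge\log_2(1029/512)>1$, and $J=\lceil\sqrt d\,\rceil$ gives $\kappa_d=2-O(d^{-1/2})$.

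*Theorem 5:* Fix $d\ge2$ and $0<\kappa<\kappa_d$. There is a constant $C=C(d,\kappa)$ with the following property. Consider any arrangement of $N\ge D$ sensors for the total-degree band of degree $R$, and suppose that
$$\delta:=\frac ND-1+\frac1R\le\frac12 .$$
Then at least $\delta D$ eigenvalues of $G$ are at most $C\delta^\kappa$. Consequently,
$$S_0(X)\ge C^{-1}\delta^{1-\kappa}. \tag{16}$$
In particular, for $d\ge7$ and $N=D$, the optimal MSE is at least $C^{-1}\sigma^2R^{\kappa-1}$ with $\kappa>1$.

*Proof:* Fix $J$ attaining $\kappa_d$ and a small $\epsilon>0$, to be chosen at the end. Constants in $O(\cdot)$ depend only on $d$ and $J$.

Let $\lambda$ be the $\lceil\delta D\rceil$-th smallest eigenvalue of $G$. We must show that $\lambda\le C\delta^\kappa$. Since $\operatorname{tr}G=D$, we have $\lambda\le2$. We may therefore assume that $\lambda>0$ and $\delta\le\epsilon^2/4$. Define $h$ using $\eta=\epsilon\lambda$. Cauchy interlacing gives the following property.

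(∗) If $E$ contains a translate of $\Delta_R$, or is contained in one, then $G_E$ has at least $\min(|E|,D)-\delta D$ eigenvalues that are at least $\lambda$.

*Step 1: One scale.* Let $k$ be an integer with $\delta R/\epsilon\le k\le\epsilon R$, and put $\phi=kdD/R$. Then $0\le N-D\le\delta D\le\epsilon\phi$. By (6),
$$D_{R+tk}=D+t\phi+O(\epsilon\phi)\qquad(t\in\mathbb Z,\ |t|\le2J).$$
For integers $|t|\le2J-1$, define
$$c_t=\frac{2H_{R+tk}-H_{R+(t-1)k}-H_{R+(t+1)k}}{\phi}.$$
We claim that
$$c_t\ge-O(\omega k/R), \tag{17}$$
and that for $t\neq0$,
$$c_t\ge\alpha_{|t|}-O(\epsilon+\omega k/R),\qquad \alpha_l=\log\frac{(l+1)d}{l(d+1)}. \tag{18}$$

Use the sets (7) with $r=R+(t+1)k$. If $t\le0$, apply Lemma 2(a) with $E=A$ and the blocks $F_i$. If $t>0$, apply Lemma 2(b) with $E=B$ and the blocks $T_i\setminus\bigcup_{j\ne i}T_j$.

Two slabs meet in at most $k^2(r+1)^{d-2}=O(k\phi/R)$ points. In both cases the blocks therefore have a common size $b=\phi+O(\epsilon\phi)$. Each of the four sets in $\mathcal I_{ij}$ differs in $O(k\phi/R)$ points from a translate of the corresponding simplex. By fact 2,
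$$\mathcal I_{ij}=\phi\,[c_t+O(\omega k/R)]. \tag{19}$$
Since $\mathcal I_{ij}\ge0$, this proves (17). For (18) we count dimensions.

- *Case 1:* $t<0$. The matrix $Y$ is the identity on $\ker K_A$, whose dimension is at least $N-|A|$. The set $E_i$ is a translate of $\Delta_{R+tk}$. By (∗), at most $N-|E_i|+\delta D$ eigenvalues of $Y_i$ exceed $\epsilon$.
- *Case 2:* $t>0$. The matrix $Y$ is the identity on $\ker G_B$, whose dimension is at least $|B|-N$. The set $E_i$ contains a translate of $\Delta_R$. By (∗), at most $|E_i|-D+\delta D$ eigenvalues of $Y_i$ exceed $\epsilon$.

In either case, there is an orthogonal projection $Q$ of rank $(|t|+1)\phi+O(\epsilon\phi)$ with $YQ=Q$. Moreover $0\preceq Y_i\preceq I$, and at most $|t|\phi+O(\epsilon\phi)$ eigenvalues of $Y_i$ exceed $\epsilon$. Hence
$$\operatorname{tr}(P_iQ)=\operatorname{tr}Q-\operatorname{tr}(Y_iQ)\ge\phi-O(\epsilon\phi).$$
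The Cauchy–Schwarz inequality gives
$$\operatorname{tr}\bar P^2\ge\frac{(\operatorname{tr}\bar PQ)^2}{\operatorname{tr}Q}\ge\frac{\phi}{|t|+1}-O(\epsilon\phi).$$
The number $w$ in (4) therefore satisfies
$$1-\frac wb\le\frac{n|t|}{(n-1)(|t|+1)}+O(\epsilon)=e^{-\alpha_{|t|}}+O(\epsilon).$$
Now (4) and (19) give (18).

*Step 2: Summing over scales.* Define
$$\Sigma(k)=\frac{R}{kdD}\Big[(H_{R-(J-1)k}-H_{R-Jk})-(H_{R+Jk}-H_{R+(J-1)k})\Big].$$
In terms of the numbers $c_t$ at scale $k$, telescoping gives
$$\Sigma(k)=\sum_{|t|\le J-1}c_t,\qquad \Sigma(2k)=\sum_{|t|\le2J-2}c_t+\tfrac12(c_{2J-1}+c_{1-2J}).$$
The definition of $\kappa_d$ says that $2\sum_{l=J}^{2J-2}\alpha_l+\alpha_{2J-1}=\kappa_d\log2$. Thus (18) yields
$$\Sigma(2k)-\Sigma(k)\ge\kappa_d\log2-O(\epsilon+\omega k/R). \tag{20}$$

Let $k_0=\lceil\delta R/\epsilon\rceil$, which is at most $2\delta R/\epsilon$ because $\delta R\ge1$. Let $p$ be the largest integer with $2^pk_0\le\epsilon R$, so that $2^p\ge\epsilon^2/(4\delta)$. Sum (20) over $k=k_0,2k_0,\dots,2^{p-1}k_0$. The terms $\omega k/R$ add up to at most $\epsilon\omega$.

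By (17), $\Sigma(k_0)\ge-O(\epsilon\omega)$. By fact 2, $\Sigma(2^pk_0)\le(1+O(\epsilon))\omega$. Hence
$$(1+O(\epsilon))\,\omega\ge p\,(\kappa_d\log2-O(\epsilon)).$$
Choose $\epsilon=\epsilon(d,\kappa)\le1/2$ so small that this implies $\omega\ge p\kappa\log2$. Then
$$\frac2{\epsilon\lambda}\ge1+\frac1{\epsilon\lambda}=e^\omega\ge\Big(\frac{\epsilon^2}{4\delta}\Big)^\kappa ,$$
which is the required bound on $\lambda$. The $\lceil\delta D\rceil$ smallest eigenvalues contribute at least $\delta/\lambda$ to $S_0$, and this gives (16). ■

When $N/D-1\ge1/R$, Proposition 1 supplies an arrangement with $S_0\le3/\delta$. The exponent in (16) is therefore optimal up to $O(d^{-1/2})$.

The proofs of the lower bounds use only that the $u_\xi$ are unit vectors in $\mathbb C^N$ whose inner products depend on differences of frequencies. They remain valid for sensors with unequal noise variances $\sigma_l^2$ and the correspondingly weighted estimator, if $\sigma^{-2}$ denotes the mean of the $\sigma_l^{-2}$.

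### C. Open Questions

For $2\le d\le6$, inequality (16) gives no growth, and we do not know whether critical sampling of total-degree bands can have bounded MSE.

Our extremal bands are also not symmetric, as the band of a real-valued field must be. Joining one of them to a disjoint mirror image shows that the supremum in Corollary 4 over symmetric bands is at least $s_{\gamma/2}(\eta)$. Indeed, the diagonal blocks of the inverse of a positive definite matrix dominate the inverses of its diagonal blocks. Whether that supremum equals $s_\gamma(\eta)$ is not settled here.

## V. Conclusions

For complex-valued fields, the guarantee of volume sampling is the best one that holds for all bands at a given oversampling ratio. Total-degree bands reach it as $d$ and $R/d$ grow, and their optimal arrangements have a Marchenko–Pastur spectrum in the limit. In each fixed dimension from seven on, these bands must be oversampled if the MSE is to stay bounded as the degree grows.
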